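# Two-Phase-SQP Method with Cubic Convergence at Degenerate Minimizers of Finite Growth Order

Claude

*Autonomous unpublished manuscript*

**Abstract** The two-phase-SQP method for equality-constrained optimization converges cubically when the constraint gradients are independent and the second-order sufficient condition holds. We remove both requirements. For infinitely differentiable data, it suffices that the minimizer satisfies a growth condition of some finite order $p$, as every strict local minimizer of a real analytic problem does. Lagrange multipliers need not exist. We apply the two-phase iteration to a randomly constructed combination of copies of the Lagrangian. Only first and second derivatives are used, and the number of evaluations per iteration is bounded in terms of $p$ alone, in every dimension. In exact arithmetic and with probability one, the method converges locally with R-order at least three, provided that a rank tolerance is small enough. If the constraint gradients are independent, the tolerance can be set automatically, and the lifted iterates converge Q-cubically unless the minimizer is reached in finitely many steps.

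**Keywords** Constrained optimization · Two-phase-SQP method · Degenerate minimizer · Cubic-order convergence · Deflation

**Mathematics Subject Classification** 90C30 · 90C55 · 65H10

## 1 Introduction

Sequential quadratic programming (SQP) with exact Hessians is Newton's method for the Karush-Kuhn-Tucker (KKT) system, and it converges quadratically near a regular solution (see [1]). Chakraborty and Panda [2] obtained cubic convergence, still with first and second derivatives only, by adding a second quadratic subproblem. Their scheme is the trapezoidal Newton iteration [3,4] applied to the KKT system. Fourth-order iterations of similar cost are known [5], as are cubic methods for generalized equations [6]. All these results need a regular solution.

Several approaches relax regularity. Stabilized SQP needs no constraint qualification, but it relies on second-order sufficiency or a noncritical multiplier (see [7,8], and [9] for recent work). Regularized Newton methods converge superlinearly under suitable Hölderian error bounds [10], but only linearly on $x^4$. The classical accelerations of Newton's method treat particular types of singularity [11]. Tensor methods converge superlinearly on uniformly convex functions of degree $p$ if derivatives of order $p$ are available [12]. Replacing such tensors by finite differences introduces a dimension factor (see [13]).

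The work closest to ours is deflation [14–18], which restores fast convergence at a singular zero by appending differentiated equations. At an isolated complex zero, the number of deflation steps is bounded by the multiplicity [16] or by the depth [17], and each step may double the system. These bounds grow with the dimension: for the gradient of $x_1^4+\cdots+x_n^4$ they are $3^n$ and $2n$. They do not apply to the gradient of $\|x\|^4$ with $n\geqslant2$, whose complex zeros are not isolated.

In this paper, we extend the cubic convergence theorem of [2], for $C^\infty$ data, to every minimizer with a finite growth order $p$. The method is local and randomized, and it uses a small rank tolerance. An iteration needs at most $2p^{2p}$ evaluations of first and second derivatives, whatever the dimension and the rank deficiencies. Six evaluations suffice when $p=4$ and the constraint gradients are independent. The idea of differentiating along random directions and adding unknowns comes from deflation. The new point is that the number of such steps can be bounded by $p$ alone. This follows from the symmetry of Hessians, through a lemma in the spirit of Gordan and Noether [19]. We know of no earlier method with superlinear convergence at all such minimizers and a dimension-independent number of evaluations per iteration.

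Section 2 recalls the two-phase-SQP method. The new scheme is constructed in Sect. 3 and analyzed in Sect. 4. Section 5 is a note on the tolerance, Sect. 6 gives examples, and Sect. 7 concludes.

## 2 Background: Existing Two-Phase-SQP Method

Consider the problem

$$\text{(EP):}\quad \text{Min } f(x)\quad\text{s.t. } h(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$. Let $A(x)$ be the Jacobian of $h$ and $\mathscr L(x,\lambda)=f(x)-\lambda^{\mathrm T}h(x)$. For $u=(x,\lambda)$, put $P(u)=(\nabla_x\mathscr L(x,\lambda),h(x))$. The two subproblems of the two-phase-SQP (TP-SQP) method amount to

$$\bar u_k=u_k-P'(u_k)^{-1}P(u_k),\qquad u_{k+1}=u_k-2\left[P'(u_k)+P'(\bar u_k)\right]^{-1}P(u_k).\tag{2.1}$$

Theorem 4.1 of [2] gives local cubic convergence to a KKT point $(x^*,\lambda^*)$ under the following conditions.

**(A-1)** $A(x^*)$ has rank $m$.

**(A-2)** $\nabla^2_{xx}\mathscr L(x^*,\lambda^*)$ is positive definite on $\ker A(x^*)$.

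We replace them by one assumption. Throughout, smooth means $C^\infty$, and $f^*=f(x^*)$.

**(G)** The functions $f$ and $h$ are smooth near $x^*$, $h(x^*)=0$, and for some $\gamma>0$ and some integer $p\geqslant2$,

$$\max\{f(x)-f^*,\ \|h(x)\|\}\geqslant\gamma\|x-x^*\|^p\quad\text{for all }x\text{ near }x^*.\tag{2.2}$$

At a KKT point, (A-2) implies (2.2) with $p=2$. Indeed, for large $\kappa$ the function $\mathscr L(\cdot,\lambda^*)+\kappa\|h\|^2-f^*$ grows quadratically at $x^*$, and it is at most a multiple of the left side of (2.2).

If $f$ and $h$ are real analytic, then (G) holds, for some $p$, at every strict local minimizer. In that case the left side of (2.2) is continuous and subanalytic, and on a small closed ball it vanishes only at $x^*$. By the Łojasiewicz inequality [20], such a function is bounded below by a multiple of a power of $\|x-x^*\|$.

## 3 Lifted Two-Phase-SQP Technique

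We restrict the problem to smaller and smaller manifolds through $x^*$, until some directional derivative has a nondegenerate critical point there. The manifolds are never computed. They are encoded by additional unknowns.

Put $\mathscr L^0(x,\lambda)=-\lambda^{\mathrm T}h(x)$. One *evaluation* is the computation of the gradient and Hessian of $\mathscr L$ or $\mathscr L^0$ at one point.

The input consists of $x_0$ and a tolerance $\tau\in(0,1)$. The *numerical rank* of a matrix is the number of its singular values above $\tau$. Define the Fritz John residual

$$\delta(x)=\|h(x)\|+\min_{\|(\alpha,\lambda)\|=1}\|\alpha\nabla f(x)-A(x)^{\mathrm T}\lambda\|$$

and the difference steps

$$\eta_k=\begin{cases}\min\{\tau^{1+3^{k+1}},\ \delta(x_k)^3\},&\delta(x_k)>0,\\ \tau^{1+3^{k+1}},&\delta(x_k)=0.\end{cases}\tag{3.1}$$

Let $\rho=\|x_0-x^*\|+\eta_0$. An *estimate* of a quantity is a computed value whose error is $O(\rho)$ as $\rho\to0$. All random vectors and matrices have independent standard normal entries and are fixed independently of $x_0$ and $\tau$. Empty square matrices count as nonsingular.

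**Representations.** Let $g$ be smooth near $t^*\in\mathbb R^d$. A smooth function $\Phi(t,w,\eta)$, defined near $(t^*,w^*,0)$, *represents* $g$ if:

- $\Phi_w=0$ and $\Phi_{ww}$ is nonsingular at $(t^*,w^*,0)$;
- $g(t)=\Phi(t,w(t),0)$, where $w(t)$ is the solution of $\Phi_w(t,w,0)=0$ near $w^*$.

We call $w$ the auxiliary variable. The representation has *size* $N$ if, for $\eta\ne0$,

$$\Phi(t,w,\eta)=\sum_{i=1}^Na_i(\eta)\,\mathscr L_i\big(T_{i,\eta}(t,w)\big),\qquad\mathscr L_i\in\{\mathscr L,\mathscr L^0\},$$

with known numbers $a_i(\eta)$ and known affine maps $T_{i,\eta}$. Its gradient and Hessian in $(t,w)$ then cost $N$ evaluations. Implicit differentiation gives, at $(t,w(t),0)$,

$$\nabla g=\Phi_t,\qquad\nabla^2g=\Phi_{tt}-\Phi_{tw}\Phi_{ww}^{-1}\Phi_{wt}.\tag{3.2}$$

Given an estimate $(\hat t,\hat w)$ of $(t^*,w^*)$, the right sides at $(\hat t,\hat w,\eta_0)$ are estimates of $\nabla g(t^*)$ and $\nabla^2g(t^*)$. We use three rules.

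**(R1)** An affine substitution in $t$ preserves a representation and its size. A sum or difference of representations, with separate auxiliary variables, represents the sum or difference. The sizes add.

**(R2)** Let $t=(t',t'')$, where $g_{t''}(t^*)=0$ and $g_{t''t''}(t^*)$ is nonsingular. Let $t''(t')$ solve $g_{t''}=0$. Then $\Phi$, with auxiliary variable $(t'',w)$, represents $g(t',t''(t'))$. The required nonsingularity follows from the Schur complement in (3.2).

**(R3)** Let $j\geqslant0$ and $\omega(\sigma)=\sum_{l=0}^j\sigma^lw_l/l!$. Near any point $(t^*,s^*)$, the directional derivative $(t,s)\mapsto\partial_s^jg(t)$ is represented by

$$\Phi^{[j]}=\eta^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\Phi\big(t+i\eta s,\ \omega(i\eta),\ \eta\big),\tag{3.3}$$

with auxiliary variable $(w_0,\dots,w_j)$ and size $(j+1)N$.

To verify (R3), let $\chi(\sigma)=\Phi(t+\sigma s,\omega(\sigma),\eta)$. Then (3.3) is the integral of $\chi^{(j)}(\eta(\sigma_1+\cdots+\sigma_j))$ over $[0,1]^j$. It therefore extends smoothly to $\eta=0$, with value $\chi^{(j)}(0)$, for $(s,w_1,\dots,w_j)$ in any bounded set. At $\eta=0$, Leibniz's rule gives

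$$\nabla_{w_{j-l}}\Phi^{[j]}=\binom jlE_l,\qquad E_l=\frac{\mathrm d^l}{\mathrm d\sigma^l}\Phi_w\big(t+\sigma s,\omega(\sigma),0\big)\Big|_{\sigma=0}.\tag{3.4}$$

Here $E_0=\Phi_w(t,w_0,0)$, and for $l\geqslant1$,

$$E_l=\Phi_{ww}(t,w_0,0)\,w_l+R_l(t,s,w_0,\dots,w_{l-1})$$

with $R_l$ smooth. The system $E_0=\cdots=E_j=0$ thus has a block triangular Jacobian with nonsingular diagonal blocks. It is solved by $w_l=\partial_s^lw(t)$. At this solution $\omega(\sigma)=w(t+\sigma s)+O(\sigma^{j+1})$, so $\chi^{(j)}(0)=\partial_s^jg(t)$. This proves (R3).

Estimates also pass through (R3). Given estimates of $t^*$, $w^*$ and $s^*$, put $\hat w_0=\hat w$. For $l=1,\dots,j$, evaluate the gradient in (3.4) at $\eta=\eta_0$, using the estimates already found and $w_l=\cdots=w_j=0$. This gives an estimate of $R_l$, and hence of $w_l^*=-\Phi_{ww}^{-1}R_l$.

**States.** A *state* of size $K$ is a smooth immersion $\xi$, defined near some $t^*\in\mathbb R^d$, with $\xi(t^*)=x^*$ and the following property. For $F=f$ and for each $F=\mu^{\mathrm T}h$, $\mu\in\mathbb R^m$, we can construct

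- a representation of $F\circ\xi$ of size $K$,
- an estimate of $(t^*,w^*)$,
- a linear map $X$ that sends $(t^*,w^*)$ to $x^*$ and its estimate to $x_0$.

The following two constructions produce states. The rank and stationarity conditions they use are verified in Sect. 4.

**Initial reduction.** Let $r$ be the numerical rank of $A(x_0)$. Draw $U\in\mathbb R^{m\times r}$ and $[Y\ Z]\in\mathbb R^{n\times n}$, where $Y$ has $r$ columns. When $U^{\mathrm T}A(x^*)Y$ and $[Y\ Z]$ are nonsingular, the equation $U^{\mathrm T}h(Yy+Zt)=0$ defines $y(t)$, and we put $\xi(t)=Yy(t)+Zt$. Then

$$F(Yy+Zt)-\lambda^{\mathrm T}U^{\mathrm T}h(Yy+Zt)\tag{3.5}$$

represents $F\circ\xi$, with auxiliary variable $(y,\lambda)$ and size one. The map $X$ returns $Yy+Zt$. The estimate solves $Y\hat y+Z\hat t=x_0$ and $Y^{\mathrm T}(\nabla F(x_0)-A(x_0)^{\mathrm T}U\hat\lambda)=0$.

**Reduce$(c,q)$, for $c\in\{h,f\}$ and $q\geqslant2$.** Draw $v\in\mathbb R^d$ and $\mu\in\mathbb R^m$, and put

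$$\psi=\begin{cases}\partial_v^{q-2}(\mu^{\mathrm T}h\circ\xi),&c=h,\\ \partial_v^{q-2}(f\circ\xi),&c=f,\end{cases}\qquad B=\nabla^2\psi(t^*).\tag{3.6}$$

By (R3) with $s$ fixed at $v$, the function $\psi$ has a representation of size $(q-1)K$. Let $r$ be the numerical rank of the estimate of $B$.

*If $r=d$, the construction terminates.* Denote the representation of $\psi$ by $\Psi(u,\eta)$, where $u=(t,w_0,\dots,w_{q-2})$, and its estimate by $u_0$. Put $Xu=X(t,w_0)$.

*If $r=0<d$, the state is unchanged.*

*If $0<r<d$, the state is restricted.* Draw $[Y\ Z]\in\mathbb R^{d\times d}$, where $Y$ has $r$ columns, and write $t=Yy+Zz$. Suppose that $\nabla\psi(t^*)=0$ and that $S=Y^{\mathrm T}BY$ and $[Y\ Z]$ are nonsingular. Then

$$Y^{\mathrm T}\nabla\psi(Yy+Zz)=0\tag{3.7}$$

defines $y(z)$. Put $\pi(z)=Yy(z)+Zz$. The new immersion is $\xi\circ\pi$. For $g=F\circ\xi$, consider

$$G(z,y,\nu)=g(Yy+Zz)-\partial_{Y\nu}\psi(Yy+Zz),\qquad\nu\in\mathbb R^r.\tag{3.8}$$

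It is stationary in $(y,\nu)$ at $t=t^*$, $\nu^*=S^{-1}Y^{\mathrm T}\nabla g(t^*)$. Its Hessian in $(y,\nu)$ there has the nonsingular form $\begin{bmatrix}*&-S\\-S&0\end{bmatrix}$. Its stationary value for given $z$ is $g(\pi(z))$.

Rules (R3), (R1) and (R2) now give a representation of $g\circ\pi$ of size

$$K+2(q-1)K=(2q-1)K.$$

Formula (3.2) provides an estimate of $\nu^*$, and $X$ is inherited from the first term of (3.8).

We make one simplification. After Reduce$(f,2)$, only $F=f$ is ever needed. In that call $g=\psi$, so we eliminate $y$ directly by (R2), and the size remains $K$.

**Algorithm 1: Lifted Two-Phase-SQP method**

1. Given $x_0$ and $\tau$, perform the initial reduction.
2. For $\ell=2,3,\dots$, do the following. Go to Step 3 as soon as a call terminates.
   - (a) Call Reduce$(h,\ell)$.
   - (b) If the estimate of $\nabla(f\circ\xi)(t^*)$ has norm at most $\tau$, apply Reduce$(f,2),\dots,$ Reduce$(f,\ell)$ successively to a copy of the state. Discard the copy if none of them terminates.
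3. For $k=0,1,\dots$, compute $u_{k+1}$ by (2.1) with $P$ replaced by $\nabla_u\Psi(\cdot,\eta_k)$, and set $x_{k+1}=Xu_{k+1}$.

Steps 1 and 2 are performed only once. The order $p$ is not an input.

## 4 Convergence Analysis

For a single form, the next lemma follows from the classical fact that the generic fibers of a gradient map are affine [19,21]. We need it for several forms, and we give a direct proof.

**Lemma 4.1** *Let $\Theta_1,\dots,\Theta_m$ be homogeneous polynomials of degree $q\geqslant2$ on $\mathbb R^d$, and let $H(\mu,v)=\sum_i\mu_i\nabla^2\Theta_i(v)$. Suppose that $H$ attains its maximal rank at $(\mu,v)$. Then every $\Theta_i$ vanishes on $\ker H(\mu,v)$.*

*Proof* The rank of $H$ is constant near $(\mu,v)$. Hence the orthogonal projector $\Pi$ onto $\ker H$ and the pseudoinverse $H^+$ are smooth there. Differentiate $H\Pi=0$ in any direction and multiply on the left by $\Pi$. Since $H$ is symmetric, $\Pi H=0$, and we obtain $\Pi H'\Pi=0$.

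Differentiation in $v$ and in $\mu_i$ therefore gives, for $v'$ near $v$ and $a\in\ker H(\mu,v')$,

$$\nabla^3(\mu^{\mathrm T}\Theta)(v')[a,a,\cdot]=0,\qquad a^{\mathrm T}\nabla^2\Theta_i(v')a=0.\tag{4.1}$$

Let $w\in\ker H(\mu,v)$. Put $b(\sigma)=H(\mu,v+\sigma w)w$ and $a(\sigma)=\Pi(\mu,v+\sigma w)w$, so that $w-a=H^+b$. By the first identity in (4.1),

$$b'(\sigma)=\nabla^3(\mu^{\mathrm T}\Theta)(v+\sigma w)[w,w,\cdot]=\nabla^3(\mu^{\mathrm T}\Theta)(v+\sigma w)[w-a,w+a,\cdot].$$

Thus $\|b'(\sigma)\|\leqslant C\|b(\sigma)\|$ for small $\sigma$. Since $b(0)=0$, Gronwall's inequality gives $b(\sigma)=0$.

The second identity in (4.1) now yields $w^{\mathrm T}\nabla^2\Theta_i(v+\sigma w)w=0$ for small $\sigma$. This is a polynomial in $\sigma$, and its coefficient of $\sigma^{q-2}$ is $q(q-1)\Theta_i(w)$. Hence $\Theta_i(w)=0$. ∎

**Theorem 4.2** *Suppose that (G) holds. For almost every choice of the random data, there are $\bar\tau\in(0,1)$ and $C>0$ with the following property. If $0<\tau\leqslant\bar\tau$ and $\|x_0-x^*\|\leqslant\tau^2$, then Algorithm 1, in exact arithmetic, is well defined, and:*

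1. *Steps 1 and 2 use a number of evaluations bounded in terms of $p$ alone. The function $\Psi$ does not depend on $x_0$ or $\tau$. It has size $N\leqslant p^{2p}$, and $\dim u\leqslant N(n+m)$.*
2. *The function $\Psi(\cdot,0)$ has a critical point $u^*$ with nonsingular Hessian and $Xu^*=x^*$.*
3. *Each iteration of Step 3 uses $2N$ evaluations and two linear systems, apart from computing $\delta(x_k)$, and*
$$\|x_k-x^*\|\leqslant\tau^{3^k}\quad\text{for all }k\geqslant0.\tag{4.2}$$
4. *The sequence $u_k$ converges to $u^*$, and whenever $\delta(x_k)>0$,*
$$\|u_{k+1}-u^*\|\leqslant C\|u_k-u^*\|^3.\tag{4.3}$$

*Proof* We first study the *ideal run* of Steps 1 and 2. It uses the true ranks of $A(x^*)$ and $B$, and the exact test $\nabla(f\circ\xi)(t^*)=0$ in Step 2(b). It depends only on the problem and the random data.

*Initial reduction.* With $r=\operatorname{rank}A(x^*)$, the determinant of $U^{\mathrm T}A(x^*)Y$ is a nonzero polynomial in $(U,Y)$. Almost surely, this matrix and $[Y\ Z]$ are nonsingular. The range of $\xi'(t^*)$ is then $\ker(U^{\mathrm T}A(x^*))=\ker A(x^*)$. Hence

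$$h(\xi(t))=O(\|t-t^*\|^2).\tag{4.4}$$

*Each reduction gains one order.* Suppose that, before a call of Reduce$(c,q)$,

$$c(\xi(t))-c(x^*)=O(\|t-t^*\|^q).\tag{4.5}$$

We claim that $\nabla\psi(t^*)=0$, that the call is almost surely well defined, and that it either terminates or yields (4.5) with $q+1$ in place of $q$.

Write the left side of (4.5) as $\Theta(t-t^*)+O(\|t-t^*\|^{q+1})$, with $\Theta$ homogeneous of degree $q$. If $c=f$, put $\mu=1$. The vector $\nabla\psi(t^*)$ consists of derivatives of order $q-1$, so it vanishes. Moreover,

$$B=(q-2)!\,\nabla^2(\mu^{\mathrm T}\Theta)(v).$$

Given the earlier draws, this matrix almost surely has the maximal rank in Lemma 4.1, because its minors are polynomials. For $c=f$, fixing $\mu=1$ does not lower that rank. Therefore $\Theta$ vanishes on $\ker B$. This settles the case $r=0$.

Let $0<r<d$. The polynomial $\det(Y^{\mathrm T}BY)$ is nonzero when the columns of $Y$ form a basis of the range of $B$. So $S$ and $[Y\ Z]$ are almost surely nonsingular, and $\pi$ is an immersion. By (3.7), the range of $\pi'(z^*)$ is $\ker(Y^{\mathrm T}B)$. This equals $\ker B$, since both matrices have rank $r$. Consequently,

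$$c(\xi(\pi(z)))-c(x^*)=\Theta\big(\pi'(z^*)(z-z^*)\big)+O(\|z-z^*\|^{q+1})=O(\|z-z^*\|^{q+1}).$$

This proves the claim. By induction, (4.5) holds before every call. The induction starts from (4.4) for $c=h$, and from the gradient test for $c=f$.

*Termination.* Suppose that no call with $\ell\leqslant p$ terminates. Every state then has $d\geqslant1$. After Reduce$(h,p)$,

$$h(\xi(t))=O(\|t-t^*\|^{p+1}).\tag{4.6}$$

Since $\xi$ is an immersion, (2.2) and (4.6) imply $f(\xi(t))\geqslant f^*$ near $t^*$. Hence the gradient test is passed. After Reduce$(f,p)$, the copy satisfies both (4.6) and $f(\xi(t))-f^*=O(\|t-t^*\|^{p+1})$. This contradicts (2.2), because $d\geqslant1$. So the ideal run terminates with $\ell\leqslant p$.

At termination, $\nabla\psi(t^*)=0$ and $B$ is nonsingular. By (3.2), the base point $u^*$ of the representation $\Psi$ is a critical point of $\Psi(\cdot,0)$ with nonsingular Hessian. By construction, $Xu^*=x^*$.

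*Size.* For each $q\leqslant p$, at most two calls of order $q$ contribute to $\Psi$. Each multiplies the size by at most $2q-1$. The arithmetic-geometric mean inequality gives

$$N\leqslant\big(1\cdot3\cdots(2p-1)\big)^2\leqslant p^{2p}.$$

Let $D$ be the dimension of $(t,w)$. Initially $D\leqslant n+m$. Construction (3.8) changes $D$ to $d+r+(2q-1)(D-d)\leqslant(2q-1)D$. A terminating call changes it to at most $(q-1)D$. Thus $\dim u\leqslant N(n+m)$.

There are at most $p^2$ calls in all. In each, the number of applications of (R1)–(R3), the orders $j$ and the sizes are bounded in terms of $p$. So is the number of evaluations.

*The actual run.* We have $\rho\leqslant2\tau^2$. As long as the actual run has made the same decisions as the ideal run, it has the same representations, and its estimates have errors $O(\tau^2)$.

The ideal run tests only finitely many singular values and gradient norms. For small $\tau$, the estimates of those that vanish lie below $\tau$, and the estimates of the others lie above $\tau$. By induction, all decisions agree. This proves assertions 1 and 2, and also

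$$\|u_0-u^*\|=O(\rho)=O(\tau^2).\tag{4.7}$$

*The iteration.* By the implicit function theorem, $\Psi(\cdot,\eta)$ has a critical point $u^\eta=u^*+O(\eta)$. Write $J=\nabla^2_{uu}\Psi(\cdot,\eta)$ and $e=u-u^\eta$. For $(u,\eta)$ near $(u^*,0)$, the values of $J$ and their averages have uniformly bounded inverses, and the following estimates are uniform in $\eta$.

The Newton point satisfies $\bar u-u^\eta=O(\|e\|^2)$. The trapezoidal rule then gives

$$\begin{aligned}\nabla_u\Psi(u,\eta)=\int_0^1J(u^\eta+\sigma e)e\,\mathrm d\sigma&=\tfrac12\big[J(u)+J(u^\eta)\big]e+O(\|e\|^3)\\&=\tfrac12\big[J(u)+J(\bar u)\big]e+O(\|e\|^3).\end{aligned}$$

So the second phase of (2.1) ends at $u^\eta+O(\|e\|^3)$. With $e_k=\|u_k-u^*\|$, it follows that

$$e_{k+1}\leqslant C_1(e_k^3+\eta_k).\tag{4.8}$$

For small $\tau$, (4.7) gives $e_0\leqslant\tau^{3/2}$. If $e_k\leqslant\tau^{1/2}\tau^{3^k}$, then (3.1) and (4.8) give

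$$e_{k+1}\leqslant C_1(\tau^{3/2}+\tau)\,\tau^{3^{k+1}}\leqslant\tau^{1/2}\tau^{3^{k+1}}.$$

Taking also $\|X\|\bar\tau^{1/2}\leqslant1$, we obtain (4.2).

Finally, $x^*$ is a local minimizer by (2.2), so the Fritz John conditions give $\delta(x^*)=0$. Since $\delta$ is locally Lipschitz, $\delta(x_k)=O(e_k)$. If $\delta(x_k)>0$, then $\eta_k=O(e_k^3)$, and (4.8) gives (4.3). ∎

Three consequences may be noted.

- For fixed $p$, an iteration takes $O((n+m)^3)$ arithmetic operations, as in Newton-SQP. Accuracy $\varepsilon$ is reached after $O(\log\log(1/\varepsilon))$ evaluations.
- For real analytic data, the theorem applies at every strict local minimizer.
- Smooth inequality constraints $g_i(x)\leqslant0$ can be included if $x^*$ is feasible and (2.2) holds with their violation added to the maximum. Treat those with $g_i(x_0)\geqslant-\tau$ as equalities and drop the others. For small $\tau$, this selects exactly the constraints active at $x^*$, and the resulting problem satisfies (G).

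## 5 A Note on the Tolerance for the Proposed Scheme

Under (A-1), the tolerance can be computed from $x_0$, and the bound on $N$ improves.

**Theorem 5.1** *Suppose that (G) and (A-1) hold and $m<n$. Run Algorithm 1 with $\tau=1/|\ln\delta(x_0)|$, and stop if $\delta(x_k)=0$. For almost every choice of the random data and every $x_0$ sufficiently close to $x^*$, either the algorithm stops at $x^*$, or $u_k\to u^*$ and (4.3) holds for all $k$.*

*If $p=4$, then $N\leqslant3$. If (A-2) holds, then $N=1$, and Step 3 is TP-SQP in linearly transformed variables.*

*Proof* We first show that, for some $c_0>0$,

$$\delta(x)\geqslant c_0\|x-x^*\|^{p-1}\quad\text{near }x^*.\tag{5.1}$$

Choose smooth coordinates $(t,s)$ centered at $x^*$ with $s=h(x)$, and let $\varphi(t)=f(x(t,0))-f^*$. Let $(\alpha,\lambda)$ attain the minimum in $\delta(x)$. Near $x^*$ this minimum is small and $A(x)^{\mathrm T}$ is uniformly injective, so $|\alpha|$ is bounded away from zero.

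Multiply $\alpha\nabla f-A^{\mathrm T}\lambda$ by $(\partial x/\partial t)^{\mathrm T}$. Since $A\,\partial x/\partial t=0$, we get $\nabla_tf(x(t,s))=O(\delta(x))$. As $\|s\|\leqslant\delta(x)$, it follows that

$$\|s\|+\|\nabla\varphi(t)\|=O(\delta(x)).\tag{5.2}$$

Let $T$ be the Taylor polynomial of $\varphi$ of degree $p$ at zero. By (2.2), $T(t)\geqslant c_1\|t\|^p$ near zero, with $c_1>0$. The Bochnak–Łojasiewicz inequality [22] states that an analytic function with $T(0)=0$ satisfies $\|t\|\,\|\nabla T(t)\|\geqslant\frac12|T(t)|$ near zero. Since $\nabla\varphi-\nabla T=O(\|t\|^p)$, we obtain $\|\nabla\varphi(t)\|\geqslant\frac14c_1\|t\|^{p-1}$ for small $t$. Together with (5.2), this proves (5.1).

As $x_0\to x^*$, the chosen $\tau$ tends to zero, and (5.1) eventually gives $\|x_0-x^*\|\leqslant\tau^2$. Theorem 4.2 therefore applies. By (4.2) and (5.1), $\delta(x_k)=0$ only if $x_k=x^*$. This proves the first assertion.

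Under (A-1), the matrix $U$ is square and nonsingular, so $h\circ\xi\equiv0$. Every call Reduce$(h,q)$ leaves the state unchanged. Reduce$(f,2)$ keeps the size equal to one. In Reduce$(f,3)$, the form $\Theta$ is a nonnegative cubic form, hence zero, so this call also changes nothing. If $p=4$, the construction terminates at the latest in Reduce$(f,4)$, with $N\leqslant3$.

If (A-2) holds, then Reduce$(f,2)$ terminates and $\Psi=\mathscr L(Yy+Zt,U\lambda)$. Iteration (2.1) is invariant under nonsingular linear transformations of the variables and of the equations. Hence Step 3 is TP-SQP. ∎

## 6 Examples

The following examples are computed exactly. For readability, the random data are replaced by simple choices that satisfy the rank conditions used in the proof.

**Example 6.1** Write $x=(t,y)\in\mathbb R^{n-1}\times\mathbb R$ and $\theta(t)=\|t\|^4$.

$$\text{(P1):}\quad\min\ y\quad\text{s.t. } y-\theta(t)=0.$$

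At $x^*=0$, (A-1) holds, the reduced Hessian is zero, and $p=4$.

Start TP-SQP with $\lambda_0=1$ and $t_0\ne0$. The multiplier stays equal to one. Euler's identity $\nabla^2\theta(t)t=3\nabla\theta(t)$ gives $\bar t_k=\frac23t_k$, and then $t_{k+1}=\frac7{13}t_k$. The convergence is only linear.

In Algorithm 1, use the coordinates $(t,y)$, $U=1$ and any $v\ne0$. Then $\Psi$ is a second difference of $\mathscr L$, so $N=3$. The three copies of the multiplier stay equal to one. The iteration in $t$ is then (2.1) applied to the gradient of

$$\frac{\theta(t+2\eta v)-2\theta(t+\eta v)+\theta(t)}{\eta^2}=(t+\eta v)^{\mathrm T}\nabla^2\theta(v)(t+\eta v)+2\eta^2\theta(v).$$

This is a strictly convex quadratic. Hence $t_{k+1}=-\eta_kv$ in every dimension.

**Example 6.2**

$$\text{(P2):}\quad\min\ x_1\quad\text{s.t. } x_1^3-x_2^2=0.$$

The minimizer $x^*=0$ satisfies (G) with $p=3$, but the problem has no KKT point.

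Take $\mu=1$. Reduce$(h,2)$ finds $B=\operatorname{diag}(0,-2)$. With $Y=(0,1)^{\mathrm T}$ and $Z=(1,0)^{\mathrm T}$, it gives $\xi(t)=(t,0)$ and size three. The gradient test fails, because $f(\xi(t))=t$. With $v=1$, Reduce$(h,3)$ gives $\psi(t)=3t^2$ and terminates with $N=6$.

**Table 1** Comparison of TP-SQP and Algorithm 1

| Problem | $p$ | TP-SQP | Algorithm 1 | Hessians per iteration of Algorithm 1 |
|---|---|---|---|---|
| P1 | 4 | linear, ratio $7/13$ | R-order at least 3 | 6 |
| P2 | 3 | KKT system has no solution | R-order at least 3 | 12 |

## 7 Conclusion

For smooth problems, a finite growth order can replace both regularity assumptions in the cubic convergence theorem for TP-SQP. The lifted method uses random directions and a small rank tolerance, but no derivatives beyond the second. Its cost per iteration exceeds that of TP-SQP by a factor that depends only on the growth order.

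The result is local, and the neighborhood and error constants depend on the problem, including its dimension, and on the random data. The analysis assumes exact arithmetic, and in practice the differences in (3.3) would call for extended precision. We do not claim that $p^{2p}$ is sharp. Whether a bound polynomial in $p$ is possible remains open.
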